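# Online Reinforcement Learning with Realizable Nonlinear Action Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard assumption in reinforcement learning (RL) is that a known function class contains the action-value function of every policy. For linear classes, this is known to suffice for learning from ordinary episodes. For nonlinear classes, existing guarantees also need Bellman completeness, deterministic dynamics or a simulator. We ask whether a small eluder dimension can replace these conditions, and find that the two definitions of eluder dimension in common use give opposite answers. Under the original definition of Russo and Van Roy, we give an algorithm whose sample complexity is polynomial in the eluder dimension, metric entropy, horizon, number of actions and inverse accuracy. This covers generalized linear action values. Under the centered definition, we construct two-action problems with horizon $H$ whose eluder dimension and metric entropy are polynomial in $H$, but which require $2^{\Omega(H^{1/3})}$ episodes.

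## 1 Introduction

Sequential decision problems with large state spaces require function approximation. Methods that alternate between evaluating and improving a policy lead naturally to *all-policy realizability*: the action-value function $Q^\pi$ of every policy $\pi$ belongs to a known class $\mathcal F$.

For linear $\mathcal F$, this condition gives sample-efficient algorithms when a simulator can restart from chosen states (Lattimore et al., 2020; Yin et al., 2022). A patient or a physical system, however, cannot be returned to an earlier state. Du et al. (2020a) asked whether ordinary episodes suffice, and Weisz et al. (2023) proved that they do. Their algorithm learns which states can be ignored by shrinking an ellipsoid in parameter space, so it depends on linearity.

The usual replacement for linear dimension is the eluder dimension (Russo and Van Roy, 2013). This leaves the following question.

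> *Does all-policy realizability in a class of small eluder dimension and small metric entropy suffice for sample-efficient online RL?*

To our knowledge, this has been open even for generalized linear models with two actions. We settle it when polynomial dependence on the number of actions is allowed.

### 1.1 Overview of the Algorithm and the Hard Instance

Fix a reference action, and call the loss from taking it at a state the *gap* of that state. Realizability constrains transitions into states with a positive gap. If a function of the next state is bounded in absolute value by the gap, its conditional expectation is a difference of two members of $\mathcal F$. Transitions into other states can be arbitrarily complex, and the learner does not know which states are of which kind.

Our algorithm, Gap-Weighted Optimistic Search (GWOS), keeps a distribution over candidate gap functions. It departs from the reference action only where their average is not too small. On these states, a prediction error can be divided among the candidates in proportion to the gaps they claim. The true candidate's share is dominated by the true gap, so the eluder dimension controls it. Exponential weights then transfers this control to the whole error. A second term in the weight update prevents states with a large true gap from being ignored for long.

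The differences in this argument have two endpoints, and both change between rounds. The original eluder dimension allows this, whereas the centered version fixes one endpoint. Our lower bound shows that the distinction matters. It hides a password in an MDP so that every action-value function encodes the password, but at an exponentially small scale unless the policy already uses it.

### 1.2 Related Work

With $p$-dimensional linear action values, Weisz et al. (2023) use $\widetilde O(H^{11}p^7/\epsilon^2)$ interactions. Mhammedi (2024) gives an oracle-efficient method, and Ke et al. (2026) give a computationally efficient method for deterministic dynamics. We take two ideas from Weisz et al. (2023): skipping states where actions are nearly equivalent, and representing functions through randomized policies. Our Lemma S1 is a one-step version of their admissibility lemma.

For nonlinear classes, guarantees based on the eluder dimension assume closure under Bellman backups (Wang et al., 2020; Jin et al., 2021) or deterministic dynamics (Wen and Van Roy, 2013; Du et al., 2020b). The generalized linear result of Wang et al. (2021a) also assumes closure. Mhammedi et al. (2024) remove completeness using resets and a coverage condition. The centered eluder dimension appears in Foster et al. (2021) and is studied by Li et al. (2022).

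Several other ingredients are classical. Adding estimated gaps back to the return comes from optimal treatment regimes (Murphy, 2003; Robins, 2004). Optimism subject to average residual constraints comes from Jiang et al. (2017). Moving an error back one step is familiar from low-rank MDPs (Agarwal et al., 2020).

Exponential lower bounds are known when only $Q^*$ is linear (Weisz et al., 2021). Our construction borrows from Wang et al. (2021b) the use of a small termination probability at each stage. The new difficulty is to keep the values of *all* policies in a simple class.

### 1.3 Our Contributions

First, Theorem 1 gives a polynomial sample bound for arbitrary classes in terms of the original eluder dimension. It needs no resets, completeness, coverage or minimum gap. Corollary 1 specializes it to generalized linear models.

Second, Theorem 2 shows that no such bound holds for the centered eluder dimension, even with two actions. The same conclusion follows for any smaller complexity measure, such as the star number.

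Section 2 defines the model, Section 3 presents GWOS, and Section 4 states the results. Section 5 discusses their limits. The supplement contains the proofs.

## 2 Realizable MDP Model

We write $[n]=\{1,\dots,n\}$ and use $\widetilde O$ to suppress logarithmic factors.

The MDP has horizon $H$, finite state spaces $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size, and actions $\mathcal A=\{0,\dots,A-1\}$. Rewards $r_h$ are nonnegative and sum to at most one along every trajectory from every state. The learner observes complete episodes that begin from an unknown initial distribution. It has no other access to the MDP.

Policies are Markov and may be randomized. Write $J(\pi)$ for the expected return, and $J^*,Q_h^*,V_h^*$ for the optimal values. The policy $\pi_0$ always plays action $0$.

**Assumption 1.** The learner knows classes $\mathcal F_h\subseteq[0,1]^{\mathcal S_h\times\mathcal A}$ such that $Q_h^\pi\in\mathcal F_h$ for every policy $\pi$ and every $h\in[H]$.

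Let $x_h=(s_h,a_h)$. To treat the first step like the others, let $x_0$ be a fixed dummy point, let $\mathcal F_0=[0,1]$ be the functions on that point, and put $r_0=0$ and $Q_0^*(x_0)=J^*$. For $u:\mathcal S_h\to\mathbb R$, define
$$(P_{h-1}u)(x)=\mathbb E[u(s_h)\mid x_{h-1}=x].$$
The gap claimed by $g\in\mathcal F_h$ and the true gap are
$$\rho_g(s)=\max_a g(s,a)-g(s,0),\qquad \rho_h^*(s)=V_h^*(s)-Q_h^*(s,0).$$

**Definition 1 (Eluder dimensions).** Points $x^1,\dots,x^T$ form a $\gamma$-eluder sequence for $\mathcal F$ if, for each $t$, there are $f_t,f_t'\in\mathcal F$ with
$$|f_t(x^t)-f_t'(x^t)|>\gamma,\qquad \sum_{i<t}\big(f_t(x^i)-f_t'(x^i)\big)^2\le\gamma^2 .$$
The *eluder dimension* $\dim(\mathcal F,\gamma)$ is the greatest length of a $\gamma'$-eluder sequence with $\gamma'\ge\gamma$. The *centered eluder dimension* $\dim_{\rm c}(\mathcal F,\gamma)$ is defined in the same way, except that all $f_t'$ must equal a single $f^\circ\in\mathcal F$, and we maximize over $f^\circ$.

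Put $d(\gamma)=\max_{0\le h\le H}\dim(\mathcal F_h,\gamma)$. Let $N(\eta)$ be the smallest integer such that every $\mathcal F_h$ contains a supremum-norm $\eta$-net of at most that size.

## 3 Gap-Weighted Optimistic Search Algorithm

Fix $\eta$-nets $\widehat{\mathcal F}_h\subseteq\mathcal F_h$ of size at most $N(\eta)$, and let $\mathcal D_h=\{g-g':g,g'\in\widehat{\mathcal F}_h\}$. All tuning parameters are specified in Theorem 1.

For each $h\in[H]$, the algorithm keeps a distribution $p_h$ on $\widehat{\mathcal F}_h$. It determines an average gap, an *active set* and a family of shares:
$$\bar\rho_h=\sum_g p_h(g)\rho_g,\qquad G_h=\{s:\bar\rho_h(s)\ge\lambda\},\qquad \omega_{h,g}=\frac{\lambda\rho_g}{\bar\rho_h}\mathbf 1_{G_h}.$$
The shares are zero outside $G_h$, take values in $[0,1]$, and satisfy
$$\sum_g p_h(g)\,\omega_{h,g}=\lambda\mathbf 1_{G_h}.\tag{1}$$

**Definition 2 (Proposal).** A proposal $z$ consists of $f_h\in\widehat{\mathcal F}_h$ and $b_{h-1}\in\mathcal D_{h-1}$ for each $h\in[H]$. Its policy $\pi_z$ is greedy for $f_h$ on $G_h$, with fixed tie-breaking, and plays $0$ elsewhere. Put $c_h=\rho_{f_h}\mathbf 1_{G_h}$. The corrected return from step $h\ge0$ is
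$$Y_h^z=\sum_{t=h}^H r_t+\sum_{t=h+1}^H\big(b_{t-1}(x_{t-1})+c_t(s_t)\big).$$
Let $y_h^z(x)$ be the mean of $Y_h^z$ given $x_h=x$ when all later actions are $0$. The *value* and *residuals* of $z$ are
$$v(z)=y_0^z(x_0),\qquad e_h^z(s)=c_h(s)-y_h^z(s,\pi_z(s))+y_h^z(s,0).$$
We also allow a null proposal with $\pi_z=\pi_0$ and $b=c=0$. Its residuals vanish.

Here $c_t$ restores the gap lost on active states, and $b_{t-1}$ estimates the expected gap on inactive states. Every residual vanishes outside $G_h$ and satisfies $|e_h^z|\le B:=5H$.

An *$h$-probe* of a policy follows it through step $h-1$, draws $a_h$ uniformly, and then plays $0$. On such an episode, the statistic
$$\widehat e_h^{\,z}=c_h(s_h)-A\big(\mathbf 1\{a_h=\pi_z(s_h)\}-\mathbf 1\{a_h=0\}\big)Y_h^z$$
has conditional mean $e_h^z(s_h)$ given $(x_{h-1},s_h)$. Its absolute value is at most $4AH$.

---

**Algorithm 1: Gap-Weighted Optimistic Search (GWOS).**

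Initialize each $p_h$ to be uniform. For $n=1,\dots,K$:

1. Form the active sets and shares. Let $\mu_n$ draw one of $\pi_0,\dots,\pi_{n-1}$ uniformly at the start of an episode.
2. Collect $M$ fresh $h$-probes of $\mu_n$ for each $h$, and write $\widehat{\mathbb E}_h$ for their average. Collect $M$ fresh episodes of $\pi_0$, and let $\widehat v(z)$ be their average of $Y_0^z$.
3. Choose $z_n$ to maximize $\widehat v$ among the null proposal and the proposals satisfying
$$\widehat{\mathbb E}_h\big[b_{h-1}(x_{h-1})^2\big]\le2\tau,\tag{2}$$
$$\Big|\widehat{\mathbb E}_h\big[w(x_{h-1})\,\omega_{h,g}(s_h)\,\widehat e_h^{\,z}\big]\Big|\le2\zeta\tag{3}$$
for all $h\in[H]$, $w\in\mathcal D_{h-1}$ and $g\in\widehat{\mathcal F}_h$. Set $\pi_n=\pi_{z_n}$.
4. Collect $M$ fresh $h$-probes of $\pi_n$ for each $h$. Let $\ell_h(g)$ be their average of $\omega_{h,g}(s_h)\widehat e_h^{\,z_n}$. Estimate $J(\pi_n)$ from $M$ further episodes.
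5. Set $\chi_h(g)=\mathbf 1\{\widehat{\mathbb E}_h[\rho_g(s_h)\mathbf 1\{s_h\notin G_h\}]>\tau\}$, and update
$$p_h(g)\ \propto\ p_h(g)\exp\big(-\beta[\ell_h(g)-\lambda\chi_h(g)]\big).$$

Output the policy $\pi_n$ with the largest estimated return.

---

The update penalizes each candidate for its share of the residual. It rewards candidates that claim a substantial gap on inactive states that the learner already visits.

## 4 Theoretical Analysis

**Theorem 1 (Sample Complexity of GWOS).** *Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1)$. Set, in order,*
$$\kappa=\frac{\epsilon}{30H},\quad \tau=\frac{\kappa^2}{6\,d(\kappa)\log^2(1/\kappa)},\quad \lambda=\kappa\tau,\quad \gamma=\frac{\kappa\lambda}{H},\quad d=d(\gamma),$$
$$\zeta=\frac{\gamma^2}{2d\log^2(1/\gamma)},\quad \eta=\frac{\zeta}{10H},\quad N=N(\eta),\quad K=\Big\lceil\frac{2(d+\log N)}{\gamma^2}\Big\rceil,$$
$$\beta=\frac1{6H}\sqrt{\frac{2\log N}{K}},\qquad M=\Big\lceil\frac{32A^2H^2}{\zeta^2}\log\frac{14HKN^{3H+3}}{\delta}\Big\rceil .$$
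*With probability at least $1-\delta$, the output $\widehat\pi$ of Algorithm 1 satisfies $J(\widehat\pi)\ge J^*-\epsilon$. The number of episodes is*
$$(2H+2)MK=\widetilde O\big(A^2H^{34}d^{\,9}\log^2(N/\delta)\,\epsilon^{-24}\big).$$

The bound does not depend on the number of states. It stays polynomial for nonparametric classes in which $d(\gamma)$ and $\log N(\eta)$ grow as fixed powers of the inverse scale. We have not optimized the exponents, and for linear classes the bound of Weisz et al. (2023) is better.

**Remark 1.** The proof uses Assumption 1 only for an optimal policy and for policies that mix optimal and reference actions at one step and act optimally afterwards. It needs their action values only to within $\eta$ of the nets. Uniform misspecification $\eta/2$ is therefore allowed if $\eta/2$-nets are used.

**Corollary 1 (Generalized Linear Action Values).** *Suppose $Q_h^\pi(s,a)=\sigma(\langle\phi_h(s,a),\theta_h^\pi\rangle)$ for all $\pi$ and $h$. Here $\phi_h(s,a)\in\mathbb R^p$ is known, $\|\phi_h\|_2\le1$ and $\|\theta_h^\pi\|_2\le S$. The known link $\sigma:[-S,S]\to[0,1]$ has difference quotients in $[\sigma_-,\sigma_+]$, with $\sigma_->0$. Then GWOS finds an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
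$$\operatorname{poly}\big(p,\ \sigma_+/\sigma_-,\ A,\ H,\ 1/\epsilon,\ \log(2+S\sigma_+),\ \log(1/\delta)\big)$$
*episodes.*

### 4.1 Impossibility under the Centered Eluder Dimension

In bandit problems, estimation errors are measured against one true function, and the centered dimension suffices for the standard analysis. The next result shows that it cannot be substituted in Theorem 1, whatever algorithm is used.

**Theorem 2 (Exponential Lower Bound).** *For every $n\ge2$, there are $2^n$ MDPs on common state spaces, with two actions and horizon $H=2n^2(n+1)+1$, and classes $\mathcal F_h$ with the following properties.*

1. *Every MDP in the family satisfies Assumption 1 with these classes.*
2. *For all $h$ and all $\gamma,\eta\in(0,1)$,*
$$\dim_{\rm c}(\mathcal F_h,\gamma)=O\big(n^{10}\log(2/\gamma)\big),\qquad \log N(\eta)=O\big(n\log(2/\eta)\big).$$
3. *If a learner uses at most $T$ episodes and, on each MDP in the family, returns a $1/4$-optimal policy with probability at least $1/2$, then*
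$$T+1\ge\frac{3\cdot2^n}{32(2n^2+1)}.$$

**Remark 2.** The learner may know the entire family. The bounds in part 2 hold at every scale, so measuring the centered dimension at a finer accuracy does not avoid the obstruction. The original eluder dimension of these classes is exponential, as we check at the end of Section S3.

## 5 Discussion

For a polynomial number of actions, all-policy realizability supports online learning in every class with polynomial metric entropy and polynomial eluder dimension in the original sense. The corresponding statement for the centered dimension is false. To explore, a learner must reason about differences between the values of policies that it cannot yet execute, and only the original definition controls those differences.

The positive result has three limitations. GWOS enumerates nets and is not computationally efficient. Its exponents are large. It also samples actions uniformly, and we do not know whether the resulting dependence on $A$ can be removed, as it can for linear classes.

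---

# Supplementary Material

## S1 Proof of Theorem 1

**Concentration.** There are at most $N^{3H}+1$ proposals, so each round computes at most $7HN^{3H+3}$ averages. Conditional on the data preceding its batch, each is an average of $M$ independent, identically distributed variables bounded by $4AH$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every average is within $\zeta$ of its conditional mean. We work on this event.

Fix $f_h^*\in\widehat{\mathcal F}_h$ within $\eta$ of $Q_h^*$. Then $\|\rho_{f_h^*}-\rho_h^*\|_\infty\le2\eta$. An added subscript $n$ denotes round $n$. In particular, $b_{n,h-1}$ and $e_{n,h}$ belong to $z_n$.

**Optimism.** We claim that
$$J^*-v(z_n)\le3\zeta+\sum_{h=1}^H\chi_{n,h}(f_h^*).\tag{S1}$$
The null proposal has nonnegative value, so $v(z_n)\ge-2\zeta$. This proves (S1) if any of the indicators equals one.

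Suppose they all vanish. Let $z^*$ be the proposal of Lemma S3 for the current active sets. Its function $b_{h-1}$ is within $2\eta$ of the nonnegative function $P_{h-1}(\rho_h^*\mathbf 1_{G_h^c})$. Since $b_{h-1}^2\le|b_{h-1}|$,
$$\widehat{\mathbb E}_h[b_{h-1}^2]\le\mathbb E_{\mu_n}[\rho_h^*\mathbf 1_{G_h^c}]+2\eta+\zeta\le\tau+4\eta+2\zeta\le2\tau .$$
Thus $z^*$ satisfies (2). Its residuals are bounded by $10H\eta=\zeta$, so it also satisfies (3). It follows that
$$v(z_n)\ge v(z^*)-2\zeta\ge J^*-4H\eta-2\zeta\ge J^*-3\zeta,$$
which proves the claim. Combining (S1) with Lemma S2 gives
$$J^*-J(\pi_n)\le3\zeta+\sum_{h=1}^H\Big(\mathbb E_{\pi_n}|b_{n,h-1}|+\mathbb E_{\pi_n}e_{n,h}+\chi_{n,h}(f_h^*)\Big).\tag{S2}$$
We now fix $h$ and bound the averages of these terms over rounds.

**The correction term.** By (2), $\mathbb E_{\mu_n}b_{n,h-1}^2\le3\tau$. Hence $\sum_{i<n}\mathbb E_{\pi_i}b_{n,h-1}^2\le3K\tau$. Lemma S4 at scale $\kappa$ yields
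$$\frac1K\sum_n\mathbb E_{\pi_n}|b_{n,h-1}|\le\kappa+\frac{2d(\kappa)}K+\sqrt{6d(\kappa)\tau}\,\log\frac1\kappa\le3\kappa.\tag{S3}$$

**The true candidate's share.** In round $n$, define
$$u=\frac{\lambda\mathbf 1_{G_h}}{\bar\rho_h}\cdot\rho_h^*\cdot\frac{e_{n,h}}B,\qquad \psi_n=\frac1B\,P_{h-1}\big(\omega_{h,f_h^*}\,e_{n,h}\big),$$
with $u=0$ outside $G_h$. We have $|u|\le\rho_h^*$ and $\|P_{h-1}u-\psi_n\|_\infty\le2\eta$. By Lemma S1, there is $w_n\in\mathcal D_{h-1}$ with $\|w_n-\psi_n\|_\infty\le4\eta$.

Constraint (3) holds for all test functions, including $w_n$. Therefore
$$\mathbb E_{\mu_n}w_n^2\le\mathbb E_{\mu_n}[w_n\psi_n]+4\eta=\frac1B\,\mathbb E_{\mu_n}\big[w_n(x_{h-1})\,\omega_{h,f_h^*}(s_h)\,e_{n,h}(s_h)\big]+4\eta\le\frac{3\zeta}B+4\eta\le\zeta .$$
This also holds for the null proposal, whose residual is zero. Lemma S4 at scale $\gamma$ now gives $K^{-1}\sum_n\mathbb E_{\pi_n}|w_n|\le3\gamma$. Moreover,
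$$\ell_{n,h}(f_h^*)\le B\,\mathbb E_{\pi_n}\psi_n+\zeta\le B\,\mathbb E_{\pi_n}|w_n|+3\zeta .$$
Consequently,
$$\frac1K\sum_n\ell_{n,h}(f_h^*)\le15H\gamma+3\zeta.\tag{S4}$$

**From one share to the whole residual.** The residual vanishes outside $G_h$, so (1) implies
$$\sum_g p_{n,h}(g)\,\ell_{n,h}(g)\ge\lambda\,\mathbb E_{\pi_n}e_{n,h}-\zeta .$$
Since $\bar\rho_h<\lambda$ outside $G_h$, Markov's inequality gives
$$\sum_g p_{n,h}(g)\,\chi_{n,h}(g)\le\frac{\widehat{\mathbb E}_h[\bar\rho_h\mathbf 1_{G_h^c}]}{\tau}\le\frac\lambda\tau=\kappa .$$
The losses $\ell_{n,h}-\lambda\chi_{n,h}$ lie in $[-6H,6H]$. By Lemma S6, their average regret against $f_h^*$ is at most $6H\sqrt{2\log N/K}\le6H\gamma$. Substituting the last two displays and (S4), and dividing by $\lambda$, we obtain
$$\frac1K\sum_n\Big(\mathbb E_{\pi_n}e_{n,h}+\chi_{n,h}(f_h^*)\Big)\le\kappa+\frac{21H\gamma+4\zeta}{\lambda}\le26\kappa.\tag{S5}$$

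**Conclusion.** By (S2), (S3) and (S5), the average suboptimality of $\pi_1,\dots,\pi_K$ is at most $3\zeta+29H\kappa$. Selecting the largest estimated return loses at most another $2\zeta$. Since $5\zeta\le\kappa$, the output is $\epsilon$-optimal.

Finally, $\gamma^{-1}=\widetilde O(H^5d/\epsilon^4)$, $K=O(d\gamma^{-2}\log N)$ and $M=\widetilde O(A^2H^3d^2\gamma^{-4}\log(N/\delta))$. These give the stated number of episodes. ∎

## S2 Proof of Corollary 1

Take $\mathcal F_h=\{\sigma(\langle\phi_h,\theta\rangle):\|\theta\|_2\le S\}$. In a $\gamma$-eluder sequence, the parameter differences $\Delta_t$ satisfy $\|\Delta_t\|_2\le2S$ and
$$|\langle\phi_h(x^t),\Delta_t\rangle|>\gamma/\sigma_+,\qquad \sum_{i<t}\langle\phi_h(x^i),\Delta_t\rangle^2\le\gamma^2/\sigma_-^2 .$$
With $R=\sigma_+/\sigma_-$, Lemma S5 gives $d(\gamma)=O(pR^2\log(2+RS\sigma_+/\gamma))$. A Euclidean net of the parameter ball gives $\log N(\eta)=O(p\log(2+S\sigma_+/\eta)+\log(2/\eta))$. Now apply Theorem 1. ∎

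## S3 Proof of Theorem 2

**Construction.** Set
$$L=2n^2,\qquad c=\frac1{2n},\qquad \alpha=\frac1{16nL},\qquad q=1-2n\alpha,\qquad Z_m=1-(m-1)\alpha .$$
Let $I=[n]\times\{0,1\}$. A password $\xi\in\{0,1\}^n$ determines the set $I_\xi=\{(j,\xi_j):j\in[n]\}$ and an MDP $\mathcal M_\xi$.

An episode consists of $L$ blocks of $n+1$ steps, followed by one final step. At position $m\in[n+1]$ of a block, there are three kinds of states:

- tree states $(i,u)$, with $i\in I$ and $u\in\{0,1\}^{m-1}$;
- one waiting state for each $i\in I$;
- a dead state, which leads only to dead states.

A tree state with an empty word is a *root*. A waiting state with index $i$ leads deterministically, through waiting states, to root $i$ of the next block. The initial state is a uniformly random root. Tree states have the following transitions.

- At position $m\le n$, action $a$ leads to waiting state $(m,1-a)$ with probability $\alpha/Z_m$. Otherwise it leads to $(i,ua)$.
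- At position $n+1$, the action has no effect. For each $j\in[n]$, the process moves to root $(j,u_j)$ with probability $\alpha/Z_{n+1}$. With the remaining probability $q/Z_{n+1}$, it makes the *main move*.
- If $i\in I_\xi$ and $u=\xi$, the main move leads to a uniformly random root in $I_\xi$. Otherwise it is the *default move*, which leads to root $i$ with probability $1-c$ and to the dead state with probability $c$.

The final step has the $2n$ roots and a dead state. It pays one at roots in $I_\xi$. All other rewards are zero.

Let $\mathcal F_h$ consist of the functions $Q_h^\pi$ over all passwords and policies. Part 1 holds by definition.

**Form of the action values.** Fix $\xi$, a policy and a block. Let $V\in[0,1]^I$ be the policy's values at the next roots, and let $\bar V$ be their average over $I_\xi$.

Write $\mathbf e_i$ for the standard basis vectors of $\mathbb R^I$. If every main move were the default, the probabilities of reaching the next roots from a tree state-action pair at position $m$ would be
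$$\phi(i,u,a)=\frac1{Z_m}\Big[\alpha\sum_{j<m}\mathbf e_{(j,u_j)}+\alpha\sum_{j=m}^n\big(\mathbf e_{(j,0)}+\mathbf e_{(j,1)}\big)+q(1-c)\,\mathbf e_i\Big].\tag{S6}$$
This follows by backward induction on $m$. Action $a$ at position $m$ sends mass to $(m,1-a)$ immediately and the same mass to $(m,a)$ at the end of the block. In particular, (S6) does not depend on the policy.

Set $\phi=\mathbf e_i$ at waiting state $i$, and $\phi=0$ at the dead state. Every $\phi(x)$ is a subprobability vector, and
$$Q_h^\pi(x)=\langle\phi(x),V\rangle+\nu(x).\tag{S7}$$
Here $\nu$ vanishes except at tree points with $i\in I_\xi$ and $u=\xi_{<m}$. At those points, it equals $\bar V-(1-c)V(i)$ times the probability of completing $\xi$ and making the main move.

**Every policy's values encode the password.** We claim that
$$0\le\nu\le\|V\|_\infty,\qquad V(j,\xi_j)-V(j,1-\xi_j)\ge\tfrac14\|V\|_\infty\quad\text{for all }j.\tag{S8}$$
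By (S6) and (S7), the values $V'$ at the roots of the current block are
$$V'(i)=\alpha\sum_kV(k)+q\big[(1-t_i)(1-c)V(i)+t_i\bar V\big],$$
where $t_i\in[0,1]$ depends on the policy and $t_i=0$ outside $I_\xi$. The final vector is $\mathbf 1_{I_\xi}$, so $V$ always takes a common value $z$ outside $I_\xi$.

We show by induction that, $k$ blocks before the final step,
$$(1-c)\max_{i\in I_\xi}V(i)\le\bar V,\qquad \bar V>0,\qquad z/\bar V\le4n\alpha k\le\tfrac14.\tag{S9}$$
This is immediate for $k=0$. Assume it holds for $V$, and put $\Sigma=\sum_iV(i)\le2n\bar V$. For $i\in I_\xi$, the bracket in the recursion lies between $(1-c)V(i)$ and $\bar V$. Hence
$$\max_{i\in I_\xi}V'(i)\le\alpha\Sigma+q\bar V,\qquad \bar V'\ge\alpha\Sigma+q(1-c)\bar V .$$
This proves the first two assertions for $V'$. Since $q(1-c)\ge1/2$, the third follows from
$$\frac{z'}{\bar V'}\le\frac{\alpha\Sigma+q(1-c)z}{q(1-c)\bar V}\le\frac z{\bar V}+4n\alpha .$$

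By (S9), the maximum of $V$ is attained on $I_\xi$, and every $i\in I_\xi$ satisfies
$$V(i)\ge n\bar V-(n-1)\|V\|_\infty\ge(1-nc)\|V\|_\infty=\tfrac12\|V\|_\infty .$$
Also $z\le\|V\|_\infty/4$ and $0\le\bar V-(1-c)V(i)\le\|V\|_\infty$. This proves (S8).

**Metric entropy.** A function of the form (S7) is determined by $\xi$, the $2n$ coordinates of $V$, and at most $4n$ values of $\nu$. Group the functions by $\xi$ and by grid cells of side $\eta/2$ for these numbers. Selecting one function from each nonempty group gives $\log N(\eta)=O(n\log(2/\eta))$.

**Centered eluder dimension.** The points of an eluder sequence are distinct, and every subsequence is again an eluder sequence. The final step has only $4n+2$ state-action pairs, so consider position $m$ of a block.

Take a centered $\gamma$-eluder sequence. Represent its center $f^\circ$ by $(\xi^\circ,V^\circ,\nu^\circ)$ and its witnesses $f_t$ by $(\xi^t,V_t,\nu_t)$, as in (S7). Delete all non-tree points and all points with word $\xi^\circ_{<m}$. This removes at most $8n+2$ points. Then keep only the points with the most frequent pair $(i,a)$, losing a factor of at most $4n$.

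The remaining points have distinct words. Thus each $\nu_t$ is nonzero on at most one of them, and $f^\circ=\langle\phi,V^\circ\rangle$ on all of them. Call an index $t$ *large* if
$$|\langle\phi(x^t),V_t-V^\circ\rangle|>\alpha\gamma/100,$$
and *small* otherwise.

*Large indices.* Each $t$ has at most one earlier index at which $\nu_t\ne0$, which we call its exception. Mark each index independently with probability $1/2$. Retain the marked large indices that have no marked exception. Some outcome retains at least a quarter of the large indices.

On the retained subsequence, $\sum_{k<t}\langle\phi(x^k),V_t-V^\circ\rangle^2\le\gamma^2$. Apply Lemma S5 with dimension $2n$, threshold $\alpha\gamma/100$, $R=100/\alpha$ and $S=\sqrt{2n}$. The number of large indices is $O(n\alpha^{-2}\log(n/(\alpha\gamma)))$.

*Small indices.* If $t$ is small, then $\nu_t(x^t)>\gamma/2$. Therefore $v_t:=\|V_t\|_\infty>\gamma/2$, the word of $x^t$ is $\xi^t_{<m}$, and $\nu_t$ vanishes at all other remaining points. By (S6) and (S8), each other point $x^k$ satisfies
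$$\langle\phi(x^t)-\phi(x^k),V_t\rangle\ge\alpha v_t/4 .$$

Place the points in bins according to the integer part of $\log(\gamma+f^\circ(x))/\log(1+\alpha/100)$. There are $O(\alpha^{-1}\log(2/\gamma))$ bins. If $x^k$ and $x^t$ share a bin, then
$$f^\circ(x^k)\ge f^\circ(x^t)-\frac\alpha{100}\big(\gamma+f^\circ(x^t)\big).$$
Since $t$ is small, $f^\circ(x^t)$ is within $\alpha\gamma/100$ of $\langle\phi(x^t),V_t\rangle$, and in particular $f^\circ(x^t)\le v_t+\gamma$. Combining these bounds gives
$$f^\circ(x^k)-f_t(x^k)\ge\frac{\alpha v_t}4-\frac\alpha{100}(v_t+3\gamma)\ge0.18\,\alpha v_t\ge\frac{\alpha\gamma}{12}.$$
The eluder condition allows at most $144/\alpha^2$ such points before $t$. Each bin therefore contains at most $144/\alpha^2+1$ small indices, and their total number is $O(\alpha^{-3}\log(2/\gamma))$.

Since $\alpha^{-1}=32n^3$, the original sequence has length $O(n^{10}\log(2/\gamma))$. This bound decreases with $\gamma$, so it also covers every $\gamma'\ge\gamma$. Part 2 follows.

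**Number of episodes.** The policy that spells $\xi$ in every block shows that $J^*\ge q^L/2\ge7/16$.

Let $\mathcal M_\varnothing$ be the MDP in which every main move is the default and all rewards are zero. Run the learner for $T$ episodes, and then run its output policy once. Let $E_\xi$ be the event that these episodes visit a tree state with the complete word $\xi$, or a root at the final step.

The MDPs $\mathcal M_\xi$ and $\mathcal M_\varnothing$ differ only in transitions and rewards at those states. Hence $\mathbb P_\xi(E_\xi)=\mathbb P_\varnothing(E_\xi)$.

In $\mathcal M_\varnothing$, an episode completes at most $L$ words. Whatever the actions, it reaches a final root with probability $(1-qc)^L\le e^{-7n/8}\le2^{-n}$. Averaging over passwords, some $\xi$ satisfies
$$\mathbb P_\xi(E_\xi)\le(T+1)(L+1)2^{-n}.$$
The last episode earns nothing outside $E_\xi$, so this also bounds the expected value of the output. The assumed guarantee makes that expectation at least $\frac12(\frac7{16}-\frac14)=\frac3{32}$. Part 3 follows. ∎

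To verify Remark 2, fix $\xi$ and $i\in I_\xi$. Take two deterministic policies that differ only at state $(i,\xi_{<n})$ of the last block. At position $n-1$, their action values differ only at $(i,\xi_{<n-1},\xi_{n-1})$, and there by at least $qc>1/(4n)$. Varying $\xi_{<n}$ gives $\dim(\mathcal F_h,1/(4n))\ge2^{n-1}$ at that step.

## S4 Technical Lemmas

**Lemma S1 (Functions Dominated by the Gap).** *Under Assumption 1, if $u:\mathcal S_h\to\mathbb R$ satisfies $|u|\le\rho_h^*$, then $P_{h-1}u$ is a difference of two members of $\mathcal F_{h-1}$. In particular, it is within $2\eta$ of a member of $\mathcal D_{h-1}$.*

*Proof.* For $h=1$, it is a number in $[-1,1]$, and the claim is immediate. For $h>1$, let $u_\pm=\max\{\pm u,0\}$. Let $\pi^\pm$ act optimally after step $h$. At step $h$, it takes an optimal action with probability $u_\pm/\rho_h^*$ and action $0$ otherwise, where $0/0=0$. Its value at step $h$ is $Q_h^*(s,0)+u_\pm(s)$. Therefore $Q_{h-1}^{\pi^+}-Q_{h-1}^{\pi^-}=P_{h-1}u$. ∎

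**Lemma S2 (Value Decomposition).** *Every proposal satisfies*
$$v(z)=J(\pi_z)+\sum_{h=1}^H\mathbb E_{\pi_z}\big[b_{h-1}(x_{h-1})+e_h^z(s_h)\big].$$

*Proof.* By the definitions of $y^z$ and $e^z$,
$$\begin{aligned}y_{h-1}^z(x)&=\mathbb E\big[r_{h-1}+b_{h-1}(x)+c_h(s_h)+y_h^z(s_h,0)\mid x_{h-1}=x\big]\\&=\mathbb E\big[r_{h-1}+b_{h-1}(x)+e_h^z(s_h)+y_h^z(s_h,\pi_z(s_h))\mid x_{h-1}=x\big].\end{aligned}$$
Take expectations under $\pi_z$ and sum over $h$, using $y_H^z(x)=\mathbb E[r_H\mid x_H=x]$. ∎

**Lemma S3 (An Accurate Proposal).** *Fix any active sets. Let $z^*$ use $f_h^*\in\widehat{\mathcal F}_h$ within $\eta$ of $Q_h^*$, and $b_{h-1}\in\mathcal D_{h-1}$ within $2\eta$ of $P_{h-1}(\rho_h^*\mathbf 1_{G_h^c})$. Such a proposal exists, and it satisfies $v(z^*)\ge J^*-4H\eta$ and $\|e_h^{z^*}\|_\infty\le10H\eta$.*

*Proof.* Existence follows from Lemma S1. Iterating $V_t^*(s)=\rho_t^*(s)+Q_t^*(s,0)$ gives
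$$Q_h^*(x)=\mathbb E\Big[\sum_{t\ge h}r_t+\sum_{t>h}\rho_t^*(s_t)\,\Big|\,x_h=x\Big],$$
where all actions after step $h$ are $0$. For each $t$, the function $b_{t-1}+P_{t-1}c_t$ is within $4\eta$ of $P_{t-1}\rho_t^*$. Hence $\|y_h^{z^*}-Q_h^*\|_\infty\le4H\eta$, and $h=0$ gives the first claim.

On $G_h$, the residual is the difference between the values of $f_h^*-y_h^{z^*}$ at two actions. Its absolute value is at most $2(\eta+4H\eta)\le10H\eta$. Outside $G_h$, it is zero. ∎

**Lemma S4 (Eluder Bound for Distributions).** *Let $\mathcal F$ be a $[0,1]$-valued class with $\dim(\mathcal F,\gamma)\le d$, where $0<\gamma<1$ and $d\ge1$. Let $w_1,\dots,w_K$ be differences of members of $\mathcal F$, and let $D_1,\dots,D_K$ be distributions. If $\sum_{i<n}\mathbb E_{D_i}w_n^2\le K\varrho$ for every $n$, then*
$$\frac1K\sum_n\mathbb E_{D_n}|w_n|\le\gamma+\frac{2d}K+\sqrt{2d\varrho}\,\log\frac1\gamma .$$

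The statement is deterministic, so it applies to any realized run of the algorithm. The proof adapts the counting argument of Russo and Van Roy (2013).

*Proof.* Draw independent $X_n\sim D_n$. Put $S_n=\sum_{i<n}w_n(X_i)^2$ and $S=\sum_nS_n$, so that $\mathbb ES\le K^2\varrho$.

Fix $t\in[\gamma,1]$, and let $C(t)$ count the indices with $|w_n(X_n)|>t$. Process these indices in order, starting with empty lists numbered $1,2,\dots$. Put $X_n$ in the first list whose current points satisfy $\sum w_n(X_i)^2\le t^2$. If this is list $j_n$, then $(j_n-1)t^2\le S_n$.

Each list is a $t$-eluder sequence and contains at most $d$ points. The $k$th smallest of the $j_n$ is therefore at least $k/d$. It follows that
$$\frac{C(t)^2}{2d}-C(t)\le\frac S{t^2},\qquad\text{so}\qquad C(t)\le2d+\frac{\sqrt{2dS}}t .$$
Consequently,
$$\sum_n|w_n(X_n)|\le K\gamma+\int_\gamma^1C(t)\,dt\le K\gamma+2d+\sqrt{2dS}\,\log\frac1\gamma .$$
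Take expectations and apply Jensen's inequality. ∎

**Lemma S5 (Linear Counting).** *Let $\phi_t,\Delta_t\in\mathbb R^p$ satisfy $\|\phi_t\|_2\le1$ and $\|\Delta_t\|_2\le S$. Suppose $R\ge1$ and, for each $t\le T$,*
$$|\langle\phi_t,\Delta_t\rangle|>\gamma,\qquad \sum_{i<t}\langle\phi_i,\Delta_t\rangle^2\le R^2\gamma^2 .$$
*Then $T=O(pR^2\log(2+RS/\gamma))$.*

*Proof.* We use the standard determinant argument. Put $\Lambda_t=(\gamma/S)^2I_p+\sum_{i<t}\phi_i\phi_i^\top$. Then $\Delta_t^\top\Lambda_t\Delta_t\le2R^2\gamma^2$, and Cauchy–Schwarz gives $\phi_t^\top\Lambda_t^{-1}\phi_t>1/(2R^2)$. Comparing the determinant and trace of $\Lambda_{T+1}$ yields
$$\Big(1+\frac1{2R^2}\Big)^T\le\Big(1+\frac{TS^2}{p\gamma^2}\Big)^p .$$
For $y=T/(pR^2)$, this implies $y\le3\log(1+y)+3\log(1+R^2S^2/\gamma^2)$, which proves the claim. ∎

**Lemma S6 (Exponential Weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled).** *Consider at most $N$ experts and any $K$ loss vectors with entries in $[-C,C]$. Exponential weights, started from the uniform distribution with rate $C^{-1}\sqrt{2\log N/K}$, has cumulative weighted loss at most that of any fixed expert plus $C\sqrt{2K\log N}$.*
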